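# A Short Proof of the Transferability Bound for Convolutional Neural Networks on Stationary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional neural network (CNN) fitted to a small window of a stationary signal can be run on the entire signal. Owerko, Kanatsoulis, Bondarchuk, Bucci, and Ribeiro bounded the resulting increase in mean squared error. In this paper, we give a short proof of their bound: we apply the triangle inequality at a single point and average over the window. This yields a sharper estimate, whose constant is optimal for every choice of dimension, depth, and widths. It implies the bound exactly as they state it in every dimension $d\ge2$, and for $d=1$ outside one explicit range of receptive field widths. Inside that range the stated bound is false, and we show that a factor of $\sqrt2$ on its cross term repairs it.

## I. Introduction

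How much accuracy can a CNN lose when it leaves the window on which it was trained? Its filters do not depend on the size of the input, so a model fitted on a small region can be deployed on a large one. When the data are stationary, the two settings differ only in that some inputs are missing near the edge of the training window.

Owerko et al. [1, Theorem 1] quantify this effect. Their theorem compares the loss $\mathcal L_\infty$ on the whole space with the loss $\mathcal L_\sqcap$ on a window. It is the case $\kappa=1$ of the inequality

$$
\mathcal L_\infty\le \mathcal L_\sqcap+\mathbb E[X(0)^2]\,C+\kappa\sqrt{\mathcal L_\sqcap\,\mathbb E[X(0)^2]\,C},\tag{1}
$$

where $X$ is the input and $C$ depends on the filters and the windows. The planar case is announced in [2], and a one-dimensional variant in [3], both without proof. More recently, the work in [4] adapts the analysis to compare the outputs of graph neural networks on grids of different sizes.

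The only proof of (1) that we know is the one in [1]. It tiles a large cube by copies of the window and exchanges a limit with an expectation. It then invokes a lemma on nested windows, proved by induction with Young's inequality, and expands a squared norm. That expansion omits the factor $2$ in the cross term, so the argument supports (1) only with $\kappa=2$.

In this paper, we work at one point of the window at a time. By stationarity, each point already sees the full deployment error. Averaging over the points leaves only the overlap of two cubes to compute. No tiling or nested windows are needed, and the estimate is strong enough to decide when $\kappa=1$ is valid.

Several ingredients are borrowed. As in [1], we use stationarity of the error, which rests on an observation in [5], and we compare the full and windowed outputs through the Lipschitz property of the layers. Propagating a pointwise error through the absolute values of the weights is a standard device, used for example in interval bound propagation [6]. Iterated convolutions of filters also appear in the study of effective receptive fields [7]. Our contributions are the following.

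**(C1)** Give a short proof of a bound on the root mean squared error with an optimal constant.

**(C2)** Deduce (1) with $\kappa=1$ for every choice of dimension, depth, and widths for which it is true.

**(C3)** Disprove it for the remaining choices, and prove it there with $\kappa=\sqrt2$.

## II. Learning from Windows of Stationary Signals

We work in the setting of [1]. Throughout, $\mathcal C_T=(-T/2,T/2)^d$, the indicator function of this cube is $\sqcap_T$, and $x_+=\max(0,x)$.

### A. Jointly Stationary Signals

The input $X$ and the target $Y$ are real, jointly measurable stochastic processes indexed by $t\in\mathbb R^d$.

**Definition 1.** The processes $X$ and $Y$ are *jointly stationary* if the finite-dimensional distributions of $t\mapsto(X(t+\tau),Y(t+\tau))$ do not depend on $\tau\in\mathbb R^d$.

### B. Convolutional Networks

A CNN with filters $h_1,\dots,h_L$ and pointwise nonlinearity $\sigma$ is the map $\Phi(X)=x_L$, where

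$$
x_0=X,\qquad x_l=\sigma(h_l*x_{l-1}),\quad l=1,\dots,L.\tag{2}
$$

The filters are arbitrary but fixed, so we drop them from the notation. The loss on the whole space is

$$
\mathcal L_\infty=\mathbb E\left[\lim_{T\to\infty}\frac1{T^d}\int_{\mathcal C_T}|\Phi(X)(t)-Y(t)|^2\,dt\right].\tag{3}
$$

Our argument does not need the limit to exist, and it may be read as a lower limit.

### C. Transfer from a Window

During training, the input is cut to width $A$ and the output is scored on width $B$, where $A\ge B>0$. The windowed loss is

$$
\mathcal L_\sqcap=\frac1{B^d}\,\mathbb E\left[\int_{\mathcal C_B}|\Phi(\sqcap_AX)(t)-Y(t)|^2\,dt\right].\tag{4}
$$

Besides the form (2) of the model, we use the following hypotheses from [1].

**Assumption 1.** The signals $X$ and $Y$ are jointly stationary.

Since $\Phi$ commutes with shifts, the error $\Phi(X)-Y$ is then stationary as well. Appendix B verifies this standard fact for completeness.

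**Assumption 2.** The signals $X$ and $Y$ are bounded.

This only ensures that the integrals make sense. Locally bounded sample paths suffice, provided that we allow infinite expectations and set $0\cdot\infty=0$.

**Assumption 3.** Each filter $h_l$ is continuous and vanishes outside $[-K/2,K/2]^d$.

In particular, $H=\prod_{l=1}^L\|h_l\|_1$ is finite.

**Assumption 4.** The nonlinearity satisfies $|\sigma(x)-\sigma(y)|\le|x-y|$ for all real $x,y$.

The constant that [1] uses in (1) is

$$
C=H^2\delta,\qquad \delta=\frac{\big((B+LK)^d-A^d\big)_+}{B^d}.
$$

Our estimate uses instead

$$
q=1-(1-r)_+^d,\qquad r=\frac{(B+LK-A)_+}{2B}.
$$

Geometrically, $q$ is the largest fraction of the output window that leaves the input window under a shift of at most $LK/2$ in each coordinate.

**Theorem 1.** *Under Assumptions 1–4,*

$$
\sqrt{\mathcal L_\infty}\le\sqrt{\mathcal L_\sqcap}+qH\sqrt{\mathbb E[X(0)^2]}.\tag{5}
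$$

*Consequently, (1) holds with $\kappa=1$ unless*

$$
d=1\quad\text{and}\quad A<LK<A+3B,\tag{6}
$$

*in which case it holds with $\kappa=\sqrt2$.*

Appendix A contains the proof. When $A\ge B+LK$ we have $q=0$, and hence $\mathcal L_\infty\le\mathcal L_\sqcap$. When $A=B$ we have $q\le dLK/(2B)$. Thus, for a fixed network and fixed signals, (5) bounds the excess loss by $O(1/B)$, whereas (1) in general gives $O(1/\sqrt B)$.

## III. Tightness of the Bound

In this section, we use constant signals to show that the exception (6) is necessary and that $q$ cannot be improved. The proof of Theorem 1 does not depend on these results.

### A. A Counterexample in One Dimension

Take $d=L=A=B=1$ and $K=3$. Let $\sigma$ be the ReLU, and let $h_1$ be a continuous probability density supported in $[1,3/2]$. Set $X\equiv1$ and $Y\equiv-10$. Then $\Phi(X)\equiv1$, while $\Phi(\sqcap_AX)$ vanishes on $\mathcal C_B$. Hence $\mathcal L_\infty=121$, $\mathcal L_\sqcap=100$, and $C=3$. With $\kappa=1$, the right-hand side of (1) is $103+10\sqrt3<121$.

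### B. Optimal Constants

**Proposition 1.** *Fix $d,L,K,A,B$ with $B\le A<B+LK$. The coefficient $q$ in (5) cannot be decreased, and the least $\kappa$ for which (1) holds for all admissible signals and networks is $2q/\sqrt\delta$. This value exceeds $1$ throughout the range (6), and it equals $\sqrt2$ when $d=1$ and $LK=A+B$.*

*Proof.* Squaring (5) shows that $\kappa=2q/\sqrt\delta$ suffices, because $q^2\le\delta$ by Appendix A.

For the converse, let $\sigma$ be the ReLU and let the filters be continuous probability densities. Set $X\equiv1$ and $Y\equiv1-u$ with $u>0$. Then $H=1$ and $\Phi(X)\equiv1$. Moreover, $\Phi(\sqcap_AX)=1-p$, where

$$
p(t)=\int(h_L*\dots*h_1)(s)\,\mathbf 1(t-s\notin\mathcal C_A)\,ds.
$$

Writing a bar for the average over $\mathcal C_B$, we have $\mathcal L_\infty=u^2$ and $\mathcal L_\sqcap=u^2-2u\bar p+\overline{p^2}$. As $u\to\infty$,

$$
\sqrt{\mathcal L_\infty}-\sqrt{\mathcal L_\sqcap}\to\bar p,\qquad
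\frac{\mathcal L_\infty-\mathcal L_\sqcap-C}{\sqrt{\mathcal L_\sqcap C}}\to\frac{2\bar p}{\sqrt\delta}.
$$

The fraction of $t\in\mathcal C_B$ with $t-s\notin\mathcal C_A$ is continuous in $s$ and equals $q$ at $s=(LK/2,\dots,LK/2)$. Concentrating every filter near the corner $(K/2,\dots,K/2)$ therefore makes $\bar p$ tend to $q$. This proves both optimality claims.

Finally, for $d=1$ we have $2q/\sqrt\delta=\sqrt{2\min(r,1/r)}$. The range (6) is $1/2<r<2$, and $LK=A+B$ means $r=1$. ∎

## IV. Conclusions

We derived the transferability bound for CNNs from a pointwise triangle inequality and one average over the training window. The increase in root mean squared error is controlled by the fraction of the output window that a shift within the receptive field can push outside the input window. This constant is optimal. It gives the inequality of [1] as stated, except in the one-dimensional range (6), where that inequality is false and a factor of $\sqrt2$ on the cross term restores it.

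## Appendix A: Proof of Theorem 1

Write $\|Z\|=\mathbb E[Z^2]^{1/2}$ for a random variable $Z$. Let $\varepsilon=\Phi(X)-Y$ and $\tilde\varepsilon=\Phi(\sqcap_AX)-Y$.

**Proof of (5).** Since $\varepsilon$ is stationary, every spatial average in (3) has expectation $\|\varepsilon(0)\|^2$. Fatou's lemma thus gives $\sqrt{\mathcal L_\infty}\le\|\varepsilon(0)\|=\|\varepsilon(t)\|$ for every $t$.

By Assumption 4, each layer satisfies $|\sigma(h_l*v)-\sigma(h_l*w)|\le|h_l|*|v-w|$ pointwise. Composing the layers,

$$
|\varepsilon-\tilde\varepsilon|\le g*|X-\sqcap_AX|,\qquad g=|h_L|*\dots*|h_1|.
$$

The kernel $g$ is nonnegative, has integral $H$, and vanishes outside $[-LK/2,LK/2]^d$. Since $\|X(t-s)\|=\|X(0)\|$, the triangle inequality for $\|\cdot\|$, in Minkowski's integral form, gives

$$
\sqrt{\mathcal L_\infty}\le\|\tilde\varepsilon(t)\|+\|X(0)\|\int g(s)\,\mathbf 1(t-s\notin\mathcal C_A)\,ds.\tag{7}
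$$

Now average (7) over $t\in\mathcal C_B$. The first term averages to at most $\sqrt{\mathcal L_\sqcap}$ by Cauchy–Schwarz. For the second, fix $s$ in the support of $g$. In coordinate $i$, the cube $\mathcal C_B-s$ protrudes from $\mathcal C_A$ on at most one side, because $A\ge B$, and by at most $(|s_i|+B/2-A/2)_+\le rB$. The indicator therefore averages to at most $1-(1-r)_+^d=q$, and the integral to at most $qH$. This is (5).

**Deduction of (1).** After squaring (5), it suffices to check that $4q^2\le\kappa^2\delta$, which also gives $q^2\le\delta$.

If $d=1$, then $q=\min(r,1)$ and $\delta=2r$. Hence $4q^2\le2\delta$ always, and $4q^2\le\delta$ unless $1/2<r<2$, which is the range (6).

If $d\ge2$, put $z=\min(1,dr/2)$. Since $A\ge B$, we have $\delta=(A/B+2r)^d-(A/B)^d\ge(1+2r)^d-1$. Bernoulli's inequality with exponent $d/2$ then gives $\delta\ge(1+2z)^2-1$ and $q\le1-(1-z)^2$. Therefore

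$$
\frac\delta4-q^2\ \ge\ z(1+z)-z^2(2-z)^2\ =\ z(1-z)^3+z^3\ \ge\ 0.\qquad∎
$$

## Appendix B: Stationarity of the Error

Suppose that $x_{l-1}$ and $Y$ are jointly stationary. Let $S_1,S_2,\dots$ be independent uniform points of $\mathcal C_K$, independent of the signals. The process

$$
t\mapsto\sigma\Big(\frac{K^d}{n}\sum_{i=1}^nh_l(S_i)\,x_{l-1}(t-S_i)\Big)
$$

is jointly stationary with $Y$ because, conditionally on the $S_i$, it is a fixed function of finitely many shifts of $x_{l-1}$. For each $t$, it converges almost surely to $x_l(t)$ by the law of large numbers. The finite-dimensional distributions pass to the limit, so $x_l$ and $Y$ are jointly stationary. Applying this for $l=1,\dots,L$ shows that $\Phi(X)-Y$ is stationary. ∎
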